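\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}{\widetilde}
\newcommand{\Fou}{\mathcal{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{The Random Intercept Cross-Lagged Panel Model Without Linearity or Normality: Identification From Three Waves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The random intercept cross-lagged panel model (RI-CLPM) separates stable traits from within-person dynamics under the assumption that the dynamics are linear. We show that the separation does not depend on this assumption. We replace the common transition matrix by an unknown map \(f:\R^p\to\R^p\) and leave the distributions of the trait, the initial state, and the innovations unspecified, subject to regularity conditions. For every \(p\), three waves globally identify \(f\) and all of these distributions in the class of stable, locally Lipschitz maps. This class includes systems with several equilibria. Two waves do not suffice. We assume no completeness, monotonicity, or non-normality. For real-analytic maps with \(\det(I_p-Df)\not\equiv0\), stable or not, identification holds for all admissible latent distributions if and only if \(f\) commutes with no nonzero translation. We also give a consistent estimator, and an example in which the linear RI-CLPM fits perfectly while reporting a cross-lagged effect that does not exist.
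\end{abstract}

\section{Introduction}

The random intercept cross-lagged panel model (RI-CLPM) writes a person's scores as a stable trait plus a fluctuating state, and regresses the state on its previous value (Hamaker et al., 2015). Neither component is observed. The usual argument for separating them relies on covariances and on linear dynamics. Substantive theories, however, often involve interactions between states (Speyer et al., 2023) or several stable equilibria (Haslbeck \& Ryan, 2022). It is therefore important to know whether the separation of trait from state comes from the data or from the assumed functional form.

Cao (2026) settles identification for the linear Gaussian model. In particular, with a common transition matrix \(F\), three waves identify that model exactly when \(I_p-F\) is nonsingular. Nonparametric results for related models need more waves or conditions that exclude central cases. Hu and Shum (2012) allow more general heterogeneity than we do, but use five periods, or four under stationarity, together with injectivity conditions on integral operators. Arellano et al.\ (2017), whose model also has a transitory error, likewise rely on injectivity and longer panels. The theorem of Hu and Schennach (2008) could be applied to the middle wave and the two change scores. It requires each measurement to distinguish all latent states, which fails once two states have the same expected change. The first two waves alone form an errors-in-variables regression. Schennach and Hu (2013) identify scalar regressions of this kind outside an exceptional family, and Gassiat et al.\ (2022) treat multivariate ones with tails lighter than Gaussian. Both results necessarily exclude the standard RI-CLPM. Finally, in the nonparametric dynamic panel of Su and Lu (2013), the unknown function acts on the observed lag, so differencing removes the individual effect. In the RI-CLPM it acts on a latent deviation, and the trait remains inside the function.

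First, we prove that three waves globally identify an unknown transition map in any dimension, together with all latent distributions (Theorem~\ref{thm:main}). The result covers every stable, locally Lipschitz map, linear or not, and three is the smallest possible number of waves. Second, for real-analytic maps that satisfy a nondegeneracy condition, we show that translation symmetry is the only obstruction to identification (Theorem~\ref{thm:analytic}). This is the nonlinear form of Cao's unit-eigenvalue criterion. Third, we obtain a consistent estimator and show by an exact example how a linear analysis can mislead.

The proofs use three established ideas. Conditioning on stayers, whose scores do not change, goes back to Chamberlain (1982) and is used for deconvolution by Evdokimov (2010). Tweedie's formula expresses a posterior mean through a marginal density (Efron, 2011), and Raphan and Simoncelli (2011) give its version for general additive noise. Eliminating a common convolution factor by cross-multiplication is familiar from blind channel identification (Xu et al., 1995). To our knowledge, two steps are new. We read Tweedie's formula among stayers as a linear equation for the unknown innovation distribution. We then recover a many-to-one transition from the extreme points of its level sets.

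\section{The Nonlinear Random Intercept Cross-Lagged Panel Model}

\subsection{Observations and Latent Components}

Individuals are independent and identically distributed, and we omit the person index. For \(p\ge1\) variables, the model for three waves is
\begin{align}
 y_t&=\mu_t+\eta+w_t, &&t=1,2,3,\label{eq:obs}\\
 w_t&=c_t+f(w_{t-1})+\varepsilon_t, &&t=2,3.\label{eq:within}
\end{align}
The inputs \(\eta,w_1,\varepsilon_2,\varepsilon_3\in\R^p\) are mutually independent with mean zero. The two innovations may have different distributions. The constants \(c_t=-\E f(w_{t-1})\) center the states, so the unrestricted wave means are \(\mu_t=\E y_t\). Because a constant added to \(f\) has no effect, we normalize \(\E f(w_1)=0\). Thus \(c_2=0\), and we write \(c=c_3\).

The choice \(f(w)=Fw\) with Gaussian inputs is the RI-CLPM with time-invariant transitions. In general, entry \((j,k)\) of the Jacobian \(Df(w)\) is the lagged slope from variable \(k\) to variable \(j\) at state \(w\).

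Define the \emph{drift} \(h(w)=f(w)-w\), and put \(\xi_t=h(w_t)\) and \(z_t=y_t-\mu_t=\eta+w_t\). The change scores are
\begin{equation}
 \Delta_2=z_2-z_1=\xi_1+\varepsilon_2,\qquad
 \Delta_3=z_3-z_2=c+h(w_1+\Delta_2)+\varepsilon_3.
 \label{eq:changes}
\end{equation}

\subsection{Parameters and Regularity Conditions}

The parameter \(\theta\) consists of \(f\) and the distributions of the four inputs. Let \(\varphi_\eta,\varphi_1,\varphi_2,\varphi_3\) be the characteristic functions of \(\eta,w_1,\varepsilon_2,\varepsilon_3\). Wherever \(\varphi_2\ne0\), set
\[
 \psi(\tau)=-\ii\,\nabla\varphi_2(\tau)/\varphi_2(\tau).
\]
This function is continuous near the origin, and \(\psi(0)=\E\varepsilon_2=0\). We call \(\theta\) \emph{admissible} if the following conditions hold. ``Almost every'' (a.e.) and ``null'' refer to Lebesgue measure.
\begin{enumerate}
\item[(A1)] The map \(f\) is locally Lipschitz, \(\E\sup_{|u|\le1}|f(w_1+u)|<\infty\), and \(\E|f(w_2)|<\infty\).
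\item[(A2)] The state \(w_1\) has a density \(m>0\) a.e. Each of \(\varphi_\eta,\varphi_1,\varphi_3\) is nonzero on a dense set.
\item[(A3)] We have \(\varphi_2\ne0\) a.e., \(|\varphi_2(\tau)|\le C_0e^{-\lambda|\tau|}\) for some \(C_0,\lambda>0\), and \(\int e^{-\lambda'|\tau|}|\psi(\tau)|\dd\tau<\infty\) for every \(\lambda'>0\).
\end{enumerate}
The moment conditions are automatic if \(f\) grows at most linearly. The dense-set condition holds for every distribution with an exponential moment and for every infinitely divisible distribution. The trait may be discrete or degenerate.

Condition (A3) holds for nonsingular Gaussian and Student \(t\) innovations with a finite mean, for independent logistic coordinates, and for integrable infinitely divisible innovations with a nonsingular Gaussian part. It also holds for almost every choice of weights in a centered finite mixture of Gaussians with a common nonsingular covariance.\footnote{For distinct centers \(k_j\), we have \(|\psi(\tau)|\le C(1+|\tau|+1/|P(\tau)|)\) with \(P(\tau)=\sum_j\omega_je^{\ii\tau^\top k_j}\). Integrating \(1/|P(\tau)|\) over \((\omega_1,\omega_2)\in(0,1)^2\) gives at most \(C\{1-\log|\sin(\tau^\top(k_2-k_1))|\}\). This bound is integrable against \(e^{-\lambda'|\tau|}\), so Fubini's theorem applies.} The admissible innovation distributions are therefore weakly dense among all distributions with mean zero.

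Under (A3), \(\varepsilon_2\) has a bounded real-analytic density \(q\). We repeatedly use the fact that a real-analytic function on \(\R^p\) that vanishes on a set of positive measure is identically zero (Mityagin, 2020). In particular, \(q>0\) a.e.

\subsection{The Drift and Its Fibers}

The \emph{fiber} \(h^{-1}(\xi)\) is the set of states with drift \(\xi\). Let \(J(x)=|\det Dh(x)|\) where \(h\) is differentiable, and \(J(x)=0\) elsewhere. Put \(R=\{J>0\}\). The area formula states that, for every Borel function \(g\ge0\),
\begin{equation}
 \int g(x)J(x)\dd x=\int\sum_{x\in h^{-1}(\xi)}g(x)\dd\xi
 \label{eq:area}
\end{equation}
(Evans \& Gariepy, 2015, Chapter 3). Taking indicator functions for \(g\) gives three consequences.
\begin{enumerate}
\item[(i)] Almost every fiber lies in \(R\) and has finitely many points in each bounded set.
\item[(ii)] If \(\mathcal N\) is null, then \(h(\mathcal N)\) and \(R\cap h^{-1}(\mathcal N)\) are null.
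\item[(iii)] The range \(h(\R^p)\) has positive measure if and only if \(R\) does.
\end{enumerate}
We call \(f\) \emph{nondegenerate} if \(R\) has positive measure, that is, if
\begin{equation}
 \det\{I_p-Df(w)\}\ne0\quad\text{on a set of positive measure.}
 \label{eq:nondeg}
\end{equation}
We say that \(f\) has \emph{finite fibers} if \(h^{-1}(\xi)\) is finite, possibly empty, for a.e.\ \(\xi\). By (i), this holds whenever \(|h(w)|\to\infty\) as \(|w|\to\infty\). It also holds for all polynomial and all locally Lipschitz semialgebraic maps, since a discrete semialgebraic set is finite.

\section{Identification}

Two admissible parameters \(\theta\) and \(\wt\theta\) are \emph{equivalent} if they give the same distribution of \((z_1,z_2,z_3)\). A tilde marks quantities that belong to \(\wt\theta\). We first recover the innovation distributions, then eliminate the trait, and finally compare the fibers of the two drifts.

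\subsection{Stayers and the Innovation Distributions}

For \(s\in\R^p\), the observed distribution determines the measures
\[
 A\mapsto\E\bigl[e^{\ii s^\top z_1}\one\{\Delta_2\in A\}\bigr],\qquad
 A\mapsto\E\bigl[e^{\ii s^\top z_1}\Delta_3\one\{\Delta_2\in A\}\bigr].
\]
Given \(w_1\), the change \(\Delta_2\) has density \(q(u-\xi_1)\). By \eqref{eq:changes}, these measures have the densities
\begin{align*}
 \pi_s(u)&=\varphi_\eta(s)\,\E\bigl[e^{\ii s^\top w_1}q(u-\xi_1)\bigr],\\
 r_s(u)&=\varphi_\eta(s)\,\E\bigl[e^{\ii s^\top w_1}q(u-\xi_1)\{c+h(w_1+u)\}\bigr].
\end{align*}
Both are continuous on \(|u|\le1\) by (A1) and dominated convergence. Their values at \(u=0\) are therefore determined by the observed distribution, although \(\Delta_2=0\) has probability zero. A person with \(\Delta_2=0\) is a \emph{stayer}. Such a person has the same drift at both transitions, and this drift equals \(-\varepsilon_2\).

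The function \(v\mapsto vq(v)\) has Fourier transform \(\psi\varphi_2\), which is integrable by (A3). Fourier inversion at \(v=-\xi\) gives
\[
 q(-\xi)(c+\xi)=(2\pi)^{-p}\int e^{\ii\tau^\top\xi}\{c-\psi(\tau)\}\varphi_2(\tau)\dd\tau .
\]
The observed characteristic function of \((z_1,\Delta_2)\) is
\begin{equation}
 \Phi(s,\tau)=\varphi_\eta(s)\varphi_2(\tau)\,\E\, e^{\ii s^\top w_1+\ii\tau^\top\xi_1}.
 \label{eq:Phi}
\end{equation}
Substitution into \(r_s(0)\) yields
\begin{equation}
 \boxed{\,r_s(0)=(2\pi)^{-p}\int\{c-\psi(\tau)\}\,\Phi(s,\tau)\dd\tau,\qquad s\in\R^p.\,}
 \label{eq:stayer}
\end{equation}
Here \(r_s(0)\) and \(\Phi\) are observed, and the unknown \(c-\psi\) enters linearly. The transition map and the trait distribution have disappeared. For \(\varepsilon_2\sim\mathcal N_p(0,\Psi_2)\), we have \(\psi(\tau)=\ii\Psi_2\tau\), and \eqref{eq:stayer} becomes
\[
 r_s(0)=c\,\pi_s(0)+\Psi_2\nabla\pi_s(0),
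\]
whatever the form of \(f\).

\begin{lemma}\label{lem:innov}
Let \(\theta\) and \(\wt\theta\) be equivalent, and let \(f\) be nondegenerate. Then \(c=\wt c\), \(\varphi_2=\wt\varphi_2\), and \(\varphi_3=\wt\varphi_3\). Each of the vectors \((z_1,\xi_1)\) and \((z_2,\Delta_2,\xi_2)\) has the same distribution under both parameters.
\end{lemma}

\begin{proof}
Put \(b=(c-\psi)-(\wt c-\wt\psi)\). By (A3), \(e^{\lambda|\tau|/2}b(\tau)\varphi_2(\tau)\) is integrable. Hence
\[
 B(\xi)=\int e^{\ii\tau^\top\xi}b(\tau)\varphi_2(\tau)\dd\tau
\]
is bounded and real analytic. Subtract the two versions of \eqref{eq:stayer} and insert \eqref{eq:Phi}. This gives
\[
 \varphi_\eta(s)\,\E\bigl[e^{\ii s^\top w_1}B(\xi_1)\bigr]=0\qquad\text{for all }s.
\]
Since \(\varphi_\eta\ne0\) on a dense set, the integrable function \(m(w)B(h(w))\) has zero Fourier transform. Since \(m>0\) a.e.\ and \(B\circ h\) is continuous, \(B\) vanishes on \(h(\R^p)\). This set has positive measure by (iii), so \(B\equiv0\). It follows that \(b=0\) a.e. Continuity at the origin gives \(c=\wt c\), and then \(\psi=\wt\psi\) a.e.

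By polar coordinates, on almost every ray \(\{\rho v:\rho\ge0\}\) the functions \(\psi\) and \(\wt\psi\) are locally integrable and agree a.e. On such a ray, up to the first zero of \(\varphi_2\),
\[
 \varphi_2(\rho v)=\exp\Bigl\{\ii\int_0^\rho v^\top\psi(\rho'v)\dd\rho'\Bigr\}.
\]
The right side is bounded away from zero on bounded intervals, so there is no first zero. The same formula holds for \(\wt\varphi_2\). Thus \(\varphi_2=\wt\varphi_2\) on almost every ray, and everywhere by continuity. Dividing \eqref{eq:Phi} by \(\varphi_2\) shows that \((z_1,\xi_1)\) has the same distribution under both parameters.

Next, the measure \(A\mapsto\E[e^{\ii s^\top z_1+\ii\tau^\top\Delta_3}\one\{\Delta_2\in A\}]\) has a continuous density. Its value at zero is
\[
 e^{\ii\tau^\top c}\varphi_3(\tau)M(s,\tau),\qquad
 M(s,\tau)=\E\bigl[e^{\ii s^\top z_1}q(-\xi_1)e^{\ii\tau^\top\xi_1}\bigr].
\]
We have just shown that \(M=\wt M\). Suppose \(M(\cdot,\tau)\equiv0\) for some \(\tau\). The argument used for \(B\) would make \(q(-\,\cdot)\) vanish on \(h(\R^p)\), and hence everywhere, which is impossible. Therefore \(\varphi_3=\wt\varphi_3\).

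Finally, \(\Delta_3=c+\xi_2+\varepsilon_3\), where \(\varepsilon_3\) is independent of \((z_2,\Delta_2,\xi_2)\). Dividing the characteristic function of \((z_2,\Delta_2,\Delta_3)\) by \(e^{\ii\tau^\top c}\varphi_3(\tau)\), on the dense set where this is possible, proves the last assertion.
\end{proof}

\subsection{Eliminating the Random Intercept}

Keep the assumptions of Lemma~\ref{lem:innov}. The density of \((w_2,\Delta_2)\) is
\begin{equation}
 n(x,u)=m(x-u)\,q\{x-f(x-u)\},
 \label{eq:n}
\end{equation}
which is positive a.e. The density \(\wt n\) has the same form, with the same \(q\). Using (i), define for a.e.\ \(\xi\) the atomic measure
\[
 \sigma_{u,\xi}=\sum_{x\in h^{-1}(\xi)}\frac{n(x,u)}{J(x)}\,\delta_x ,
\]
where \(\delta_x\) is the unit mass at \(x\). By \eqref{eq:area}, its total mass has integral \(\Pr(w_2\in R)\in(0,1]\) over \((u,\xi)\). Thus it is finite a.e.\ and nonzero on a set of positive measure.

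Write \(\Fou\sigma(s)=\int e^{\ii s^\top x}\sigma(\mathrm dx)\). Remove a Borel null set of values \(\xi\) that contains the exceptions to (i) for both drifts. For Borel sets \(A\) of the remaining pairs \((u,\xi)\), formula \eqref{eq:area} gives
\[
 \E\bigl[e^{\ii s^\top z_2}\one\{(\Delta_2,\xi_2)\in A\}\bigr]
 =\varphi_\eta(s)\int_A\Fou\sigma_{u,\xi}(s)\dd u\dd\xi .
\]
The left side is common to both parameters by Lemma~\ref{lem:innov}. Apply this to a countable dense set of \(s\) and use continuity. For a.e.\ \((u,\xi)\), we obtain
\begin{equation}
 \varphi_\eta(s)\,\Fou\sigma_{u,\xi}(s)=\wt\varphi_\eta(s)\,\Fou\wt\sigma_{u,\xi}(s)\qquad\text{for all }s.
 \label{eq:fiber}
\end{equation}

Choose one pair \((u_0,\xi_0)\) at which \eqref{eq:fiber} holds and \(\alpha=\sigma_{u_0,\xi_0}\) is nonzero. The case \(s=0\) shows that \(\wt\alpha=\wt\sigma_{u_0,\xi_0}\) is nonzero too. Cross-multiply \eqref{eq:fiber} at \((u,\xi)\) and at \((u_0,\xi_0)\). The factor \(\varphi_\eta\wt\varphi_\eta\) is nonzero on a dense open set and cancels, leaving
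\begin{equation}
 \boxed{\,\sigma_{u,\xi}*\wt\alpha=\wt\sigma_{u,\xi}*\alpha\qquad\text{for a.e. }(u,\xi).\,}
 \label{eq:cross}
\end{equation}
Like the rank condition of Cao (2026), this restriction involves only the within-person processes. By (ii) and Fubini's theorem, it holds at \((u,h(x))\) for a.e.\ \((x,u)\in R\times\R^p\).

The next lemma shows that it is enough to match the two processes on a small set of second-wave states.

\begin{lemma}\label{lem:local}
Under the assumptions of Lemma~\ref{lem:innov}, suppose there are \(a\in\R^p\), \(C>0\), and a set \(Z\subseteq\R^p\) of positive measure such that
\begin{equation}
 \wt n(x+a,u)=C\,n(x,u)\qquad\text{for a.e. }(x,u)\in Z\times\R^p.
 \label{eq:match}
\end{equation}
Then \(\wt\theta=\theta\).
\end{lemma}

\begin{proof}
Substitute \(w=x-u\) and use \eqref{eq:n}. For a.e.\ \(w\in\R^p\),
\[
 \wt m(w+a)\,q\{x+a-\wt f(w+a)\}=C\,m(w)\,q\{x-f(w)\}
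\]
holds for a.e.\ \(x\in Z\). For fixed \(w\), both sides are real analytic in \(x\), so they agree for all \(x\). Integration over \(x\) gives \(\wt m(w+a)=Cm(w)\) a.e. Both densities have mass one and mean zero, so \(C=1\) and \(a=0\).

Now \(q\{\cdot-\wt f(w)\}=q\{\cdot-f(w)\}\) for a.e.\ \(w\). Taking means gives \(\wt f=f\) a.e., and continuity gives equality everywhere. The distribution of \(z_1\) yields \(\varphi_\eta\varphi_1=\wt\varphi_\eta\varphi_1\), so \(\varphi_\eta=\wt\varphi_\eta\) by (A2). The innovation distributions agree by Lemma~\ref{lem:innov}.
\end{proof}

\subsection{Global Identification and Number of Waves}

Order \(\R^p\) lexicographically. This order is total and invariant under translations. For a nonzero positive measure with finite support, call the largest support point its \emph{top atom}. The top atom of a convolution of two such measures is the sum of their top atoms, and its mass is the product of their masses. Applying this observation to \eqref{eq:cross} gives the main result.

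\begin{theorem}[Global Identification From Three Waves]\label{thm:main}
Let \(p\ge1\), and let \(\Theta\) be the set of admissible parameters whose transition maps have finite fibers. If \(\theta\in\Theta\) satisfies \eqref{eq:nondeg}, then no other member of \(\Theta\) gives the same distribution of three waves. Thus \(f\) and the distributions of \(\eta,w_1,\varepsilon_2,\varepsilon_3\) are globally identified.
\end{theorem}

\begin{proof}
Let \(\wt\theta\in\Theta\) be equivalent to \(\theta\). Include all \(\xi\) with an infinite fiber under either drift in the null set removed above. Every measure in \eqref{eq:cross} then has finite support. Let \(k\) and \(\wt k\) be the top atoms of \(\alpha\) and \(\wt\alpha\), and put
\[
 a=\wt k-k,\qquad C=\wt\alpha(\{\wt k\})/\alpha(\{k\}).
\]

Let \(Z\) be the set of \(x\in R\) that are the largest point of their own fiber. This set is Borel, because the points that are not largest form the projection of the \(\sigma\)-compact set \(\{(x,x'):h(x)=h(x'),\ x'>x\}\). Almost every nonempty fiber is finite and contained in \(R\). Hence \(h(Z)\) contains almost all of \(h(\R^p)\), which has positive measure. By (ii), \(Z\) has positive measure.

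For a.e.\ \((x,u)\in Z\times\R^p\), we have \(n(x,u)>0\), and \eqref{eq:cross} holds with \(\xi=h(x)\). The top atom of \(\sigma_{u,\xi}\) is then \(x\), so the top atom of the left side of \eqref{eq:cross} is \(x+\wt k\). The top atom of \(\wt\sigma_{u,\xi}\) must therefore be \(x+a\). This point lies in \(\wt h^{-1}(\xi)\), and comparing the masses of the top atoms gives
\begin{equation}
 \wt h(x+a)=h(x),\qquad
 \frac{\wt n(x+a,u)}{\wt J(x+a)}=C\,\frac{n(x,u)}{J(x)} .
 \label{eq:top}
\end{equation}
The derivative of a locally Lipschitz map vanishes a.e.\ on its zero set (Evans \& Gariepy, 2015, Chapter 3). The first equation in \eqref{eq:top} thus implies \(\wt J(x+a)=J(x)\) a.e.\ on \(Z\). The second equation becomes \eqref{eq:match}, and Lemma~\ref{lem:local} gives \(\wt\theta=\theta\).
\end{proof}

Call \(f\) \emph{stable} if, in some norm, \(\|f(w)\|\le\rho\|w\|+L\) for all \(w\), with constants \(\rho<1\) and \(L<\infty\). A linear map is stable exactly when its spectral radius is below one. Stability does not require a unique equilibrium. For example, \(f(w)=2\tanh w\) is stable and has three fixed points.

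\begin{corollary}\label{cor:stable}
Three waves globally identify every admissible parameter with a stable transition map, within \(\Theta\) and in particular among stable models. Two waves do not identify the class of stable models.
\end{corollary}

\begin{proof}
Stability gives \(\|h(w)\|\ge(1-\rho)\|w\|-L\), so \(f\) has finite fibers. For each \(\xi\), the map \(w\mapsto f(w)-\xi\) sends a sufficiently large closed ball into itself. By Brouwer's theorem it has a fixed point, which solves \(h(w)=\xi\). Thus \(h\) is onto, \(f\) is nondegenerate by (iii), and Theorem~\ref{thm:main} applies.

With two waves, every linear Gaussian parameter with positive definite covariances has a continuum of equivalent parameters arbitrarily close to it (Cao, 2026, Theorem 1). If its transition matrix has spectral radius below one, the nearby parameters are also stable.
\end{proof}

Later waves need no model. Suppose \(z_t=\eta+w_t\) for \(t=1,\ldots,T\), with \(\eta\) independent of the whole state trajectory. The characteristic function of \((z_1,\ldots,z_T)\) is that of \((w_1,\ldots,w_T)\) multiplied by \(\varphi_\eta(s_1+\cdots+s_T)\). Once the first three waves have identified \(\varphi_\eta\), division identifies the joint distribution of all states. The dynamics after wave three may be time varying and need not be Markov.

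\subsection{Analytic Transitions and Translation Symmetry}

A \emph{translation symmetry} of \(f\) is a vector \(v\ne0\) such that \(f(w+v)=f(w)+v\) for all \(w\). Equivalently, \(v\) is a period of the drift. For \(f(w)=Fw\), such a vector is an eigenvector with eigenvalue one. A nonlinear map can have a symmetry even when it is nondegenerate, as \(f(w)=w-\sin w\) shows. Other maps, such as \(f(w)=w+\sin w+\sin(\sqrt2\,w)\), have infinite fibers and no symmetry. The following criterion decides both cases.

\begin{theorem}[Exact Criterion for Analytic Transitions]\label{thm:analytic}
Consider admissible parameters with real-analytic transition maps, and let \(\theta\) satisfy \(\det(I_p-Df)\not\equiv0\).
\begin{enumerate}
\item[(a)] Every equivalent parameter satisfies \(\wt f(w+a)=f(w)+a\) for all \(w\) and some \(a\in\R^p\).
\item[(b)] If \(f\) has no translation symmetry, then \(\theta\) is globally identified from three waves.
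\item[(c)] If \(f\) has a translation symmetry, then there are two equivalent admissible parameters with transition map \(f\) and different trait distributions.
\end{enumerate}
Part (c) requires neither analyticity nor nondegeneracy.
\end{theorem}

\begin{proof}
The analytic function \(\det Dh\) is not identically zero, so \(R\) has full measure. For a.e.\ \((x,u)\), therefore, \eqref{eq:cross} holds with \(\xi=h(x)\), and \(x\) is an atom of \(\sigma_{u,\xi}\). The measures \(\alpha\) and \(\wt\alpha\) have countably many atoms.

For (a), fix an atom \(\wt k\) of \(\wt\alpha\). The point \(x+\wt k\) is an atom of the left side of \eqref{eq:cross}, and hence of the right side. Thus \(\wt h(x+\wt k-k)=h(x)\) for some atom \(k\) of \(\alpha\). By countability, one \(k\) works for a set of \(x\) of positive measure. With \(a=\wt k-k\), analyticity gives \(\wt h(x+a)=h(x)\) for all \(x\). This proves (a), and also gives \(\wt J(x+a)=J(x)\).

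For (b), the absence of a period and analyticity imply that \(\{x:h(x+v)=h(x)\}\) is null for each \(v\ne0\). Compare the masses in \eqref{eq:cross} at \(x+\wt k\). An atom \(\wt k'\) of \(\wt\alpha\) contributes on the left only if \(h(x+\wt k-\wt k')=h(x)\). For a.e.\ \(x\), this forces \(\wt k'=\wt k\). An atom \(k'\) of \(\alpha\) contributes on the right only if
\[
 h(x)=\wt h(x+\wt k-k')=h(x+k-k').
\]
For a.e.\ \(x\), this forces \(k'=k\). Consequently,
\[
 n(x,u)\,\wt\alpha(\{\wt k\})=\wt n(x+a,u)\,\alpha(\{k\})\qquad\text{a.e.}
\]
Lemma~\ref{lem:local} with \(Z=\R^p\) proves (b).

For (c), let \(v\) be a symmetry, and let \(\zeta=\pm1\) be a fair sign independent of all inputs. Form one parameter by replacing \(w_1\) with \(w_1+\zeta v\). Form another by replacing \(\eta\) with \(\eta+\zeta v\). Each replacement multiplies one characteristic function by \(\cos(s^\top v)\), and both parameters are admissible. In the first, symmetry adds \(\zeta v\) to every later state and leaves the centering constants unchanged. Both therefore generate \(z_t=\eta+w_t+\zeta v\). Their trait distributions have the distinct characteristic functions \(\varphi_\eta(s)\) and \(\varphi_\eta(s)\cos(s^\top v)\).
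\end{proof}

The construction in (c) works for any number of waves generated by \(f\), so collecting more waves cannot remove the obstruction. For linear maps, nondegeneracy and absence of symmetry both reduce to \(\det(I_p-F)\ne0\). Cao's condition for time-invariant transitions thus remains the correct one when the latent distributions are unknown and the competing maps may be nonlinear.

\subsection{Innovations With Less Smoothness}

Analyticity of \(q\) was used to extend identities from sets of positive measure to all of \(\R^p\). It is unnecessary when the drift is a bijection, as it is for every contraction \(f\).

\begin{proposition}
Fix \(\kappa\ge0\). Replace (A3) by the conditions that \(\varphi_2\) has no zeros, \((1+|\tau|)^\kappa\varphi_2(\tau)\) is integrable, and \((1+|\tau|)^{-\kappa}\psi(\tau)\) is bounded. Then three waves globally identify the class of models whose drifts are bijections of \(\R^p\).
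\end{proposition}

\begin{proof}
The functions \(q\) and \(B\) remain bounded and continuous, and \eqref{eq:stayer} still holds. Since \(h(\R^p)=\R^p\), the proof of Lemma~\ref{lem:innov} goes through without analytic continuation. It identifies both innovation distributions and the distribution of \((z_1,\xi_1)\). By invariance of domain, \(h\) is a homeomorphism, so \(\xi_1\) has full support. The regression \(\E(z_1\mid\xi_1)=h^{-1}(\xi_1)\) identifies \(h\). The identities \(w_1=h^{-1}(\xi_1)\) and \(\eta=z_1-w_1\) give the remaining distributions.
\end{proof}

The case \(\kappa=0\) includes innovations with independent Laplace coordinates, or with centered gamma coordinates of shape greater than one.

\section{Estimation}

Identification leads to a consistent estimator that does not require any observed stayers. Give the parameters the topology of locally uniform convergence of \(f\) and weak convergence of the four distributions. Let \(\Theta_0\subseteq\Theta\) be a compact set of nondegenerate parameters. Assume that, for a fixed \(L\), its members satisfy \(|f(w)|\le L(1+|w|)\) and their inputs have second moments at most \(L\). Such sets can be infinite dimensional. By the Arzel\`a--Ascoli theorem, for example, \(f\) may range over maps with a fixed Lipschitz constant and fixed stability constants.

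Let \(\chi_\theta\) be the characteristic function of \((z_1,z_2,z_3)\). Let \(\widehat\chi_N\) be the empirical characteristic function of \(N\) trajectories centered at their sample mean. With \(\|\cdot\|_2\) the \(L^2\) norm under the standard normal distribution on \(\R^{3p}\), choose
\[
 \widehat\theta_N\in\operatorname*{arg\,min}_{\vartheta\in\Theta_0}\|\widehat\chi_N-\chi_\vartheta\|_2 .
\]

\begin{proposition}
If the true parameter \(\theta\) belongs to \(\Theta_0\), then \(\widehat\theta_N\to\theta\) almost surely.
\end{proposition}

\begin{proof}
Along a convergent sequence in \(\Theta_0\), the vector \((\eta,w_1,w_2,f(w_2),\varepsilon_3)\) converges in distribution by the extended continuous mapping theorem. The moment bounds give uniform integrability, so \(c\) converges as well. Hence \(\vartheta\mapsto\chi_\vartheta\) is continuous in \(\|\cdot\|_2\), and a minimizer exists. By Theorem~\ref{thm:main} this map is injective, so its inverse is continuous by compactness. The strong law, Fubini's theorem, and bounded convergence give \(\|\widehat\chi_N-\chi_\theta\|_2\to0\) almost surely. The result follows from
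\(\|\chi_{\widehat\theta_N}-\chi_\theta\|_2\le2\|\widehat\chi_N-\chi_\theta\|_2\).
\end{proof}

\section{Model Comparison at the Population Level}

A good covariance fit does not protect a linear analysis against nonlinear dynamics. Write \(w_t=(X_t,Y_t)^\top\), fix \(0<\beta<1\), and let
\[
 f(X,Y)=(0,\ \beta\cos Y)^\top .
\]
Neither variable affects the other. Take standard normal innovations and any admissible trait with covariance \(\Omega\succ0\). For the initial state, set
\[
 Y_1=U+N_1,\qquad X_1=\cos Y_1+N_2,
\]
where \(U\) is uniform on \((-\pi,\pi)\), the variables \(N_1,N_2\) are standard normal, and all three are independent. This parameter is admissible and stable.

The variable \(Y_1\) is symmetric and uniform modulo \(2\pi\). Hence \(\cos Y_1\) is symmetric with variance \(1/2\), and \(Y_2\) is symmetric. With \(K_{ts}=\operatorname{Cov}(w_t,w_s)\) and \(\gamma=1+\pi^2/3\),
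\[
 K_{11}=\begin{pmatrix}3/2&0\\0&\gamma\end{pmatrix},\quad
 K_{21}=\begin{pmatrix}0&0\\\beta/2&0\end{pmatrix},\quad
 K_{22}=\begin{pmatrix}1&0\\0&1+\beta^2/2\end{pmatrix},\quad
 K_{32}=0.
\]
Moreover, \(\E(\cos Y_2\mid w_1)=e^{-1/2}\cos(\beta\cos Y_1)\) is even in \(Y_1\) and even in \(\cos Y_1\). It is uncorrelated with both initial variables, so \(K_{31}=0\).

These are exactly the covariance blocks of a linear RI-CLPM with wave-specific transition matrices
\[
 F_2=K_{21}K_{11}^{-1}=\begin{pmatrix}0&0\\\beta/3&0\end{pmatrix},\qquad F_3=0,
\]
and innovation covariances \(\Psi_2=\operatorname{diag}(1,1+\beta^2/3)\) and \(\Psi_3=K_{33}\). Cao (2026) shows that such a three-wave model is globally identified if and only if
\[
 K_{11}^{-1}-F_2^\top\Psi_2^{-1}(I_2-F_2)\qquad\text{and}\qquad\Psi_3^{-1}(I_2-F_3)
\]
are nonsingular. Here the first matrix is upper triangular with positive diagonal, and the second is \(K_{33}^{-1}\).

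The linear model is therefore identified, reproduces all means and covariances, and recovers the true \(\Omega\). Yet it reports a within-person slope of \(\beta/3\) from \(X_1\) to \(Y_2\). At \(\beta=0.6\), the standardized slope is about \(0.23\). By Corollary~\ref{cor:stable}, the full distribution of the same three waves identifies \(f\) within \(\Theta\), including the absence of any cross-lagged effect.

\section{Conclusion}

The separation of stable traits from within-person dynamics requires neither linearity nor normality. Under (A1)--(A3), three waves identify every stable transition map and all latent distributions. Stayers determine the innovations through a linear equation. The level sets of the drift then determine the transition and the trait. For nondegenerate analytic maps, the only obstruction is a translation that the dynamics cannot detect.

The results retain the structural assumptions of the RI-CLPM: an additive trait, independent inputs, and no measurement error. They also require the first two transitions to share one map. We do not settle the case of everywhere degenerate maps that have no translation symmetry, and we establish no rate of convergence. These questions, and the treatment of traits that depend on the initial state, remain open.

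\section*{References}
\begingroup
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{3pt}
\noindent\hspace*{-1.5em}Arellano, M., Blundell, R., \& Bonhomme, S. (2017). Earnings and consumption dynamics: A nonlinear panel data framework. \emph{Econometrica, 85}, 693--734.

Cao, Z. (2026). \emph{The random intercept cross-lagged panel model as a statistical model: Identification, estimation, and model comparison}. arXiv:2611.34663.

Chamberlain, G. (1982). Multivariate regression models for panel data. \emph{Journal of Econometrics, 18}, 5--46.

Efron, B. (2011). Tweedie's formula and selection bias. \emph{Journal of the American Statistical Association, 106}, 1602--1614.

Evans, L. C., \& Gariepy, R. F. (2015). \emph{Measure theory and fine properties of functions} (Rev.\ ed.). CRC Press.

Evdokimov, K. (2010). \emph{Identification and estimation of a nonparametric panel data model with unobserved heterogeneity}. Working paper, Princeton University.

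Gassiat, \'E., Le Corff, S., \& Leh\'ericy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{The Annals of Statistics, 50}, 303--323.

Hamaker, E. L., Kuiper, R. M., \& Grasman, R. P. P. P. (2015). A critique of the cross-lagged panel model. \emph{Psychological Methods, 20}, 102--116.

Haslbeck, J. M. B., \& Ryan, O. (2022). Recovering within-person dynamics from psychological time series. \emph{Multivariate Behavioral Research, 57}, 735--766.

Hu, Y., \& Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica, 76}, 195--216.

Hu, Y., \& Shum, M. (2012). Nonparametric identification of dynamic models with unobserved state variables. \emph{Journal of Econometrics, 171}, 32--44.

Mityagin, B. S. (2020). The zero set of a real analytic function. \emph{Mathematical Notes, 107}, 529--530.

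Raphan, M., \& Simoncelli, E. P. (2011). Least squares estimation without priors or supervision. \emph{Neural Computation, 23}, 374--420.

Schennach, S. M., \& Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. \emph{Journal of the American Statistical Association, 108}, 177--186.

Speyer, L. G., Ushakova, A., Blakemore, S.-J., Murray, A. L., \& Kievit, R. (2023). Testing for within \(\times\) within and between \(\times\) within moderation using random intercept cross-lagged panel models. \emph{Structural Equation Modeling, 30}, 315--327.

Su, L., \& Lu, X. (2013). Nonparametric dynamic panel data models: Kernel estimation and specification testing. \emph{Journal of Econometrics, 176}, 112--133.

Xu, G., Liu, H., Tong, L., \& Kailath, T. (1995). A least-squares approach to blind channel identification. \emph{IEEE Transactions on Signal Processing, 43}, 2982--2993.
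\par
\endgroup
\end{document}
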